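# Inferring Concurrent Reward Machines and Their Labels Without Forming the Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot often pursues several multi-stage tasks at once. If each is a reward machine and their rewards add, a single automaton explaining the behavior can be exponentially large. This paper shows how to learn the machines separately. We consider a maximum entropy expert in a known Markov decision process, who can be queried on chosen trajectories. Rewards, labels, nodes and the number of machines are hidden. Given state trajectories that satisfy two rank conditions with margin $\sigma$, we compute a sum of reward machines whose optimal policy is close to the expert's on every history. The running time is polynomial in the *sum* of the machine sizes and in $1/\sigma$. If moves are reversible and every state can be reached through an event-free region around the start, we recover each machine's transitions and labeling function exactly, up to renaming and merging labels with identical transitions. Without the rank conditions, an equivalent reward can still be predicted on most trajectories from any fixed distribution. On a family satisfying all our assumptions, the policy itself needs exponentially many nodes, and has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

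## 1 Introduction

A warehouse robot rarely has a single job. It may carry several orders while keeping a patrol schedule, and one move can advance several jobs at once. Each job is naturally a small reward machine (RM) [3] with its own labeling function, and the robot collects the sum of their rewards. We call this a *concurrent task*.

Shehab, Aspeel and Ozay [1] showed how to infer an RM and its labeling function from an expert's policy when rewards, labels and nodes are all hidden. They identify scalability and finite data as open issues. For concurrent tasks, the obstacle is more basic than the cost of their SAT problem, because the machine they look for must hold the entire memory of the policy. With $k$ two-node jobs it can need $2^k$ nodes, and their sufficient depth becomes $|\mathcal S|4^k$. Nor does the policy split into $k$ simple policies, since the jobs compete for the same actions.

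Earlier work can be arranged in three groups. The first learns one deterministic machine, by SAT [1,2] or by queries [4], and therefore pays for the product. The second learns linear representations of sequence functions [5,6], also from demonstrations with known labels and task scores [7]. Golowich, Liu and Shetty [8] learn such representations from noisy queries when the log-probabilities themselves have low rank. These methods do not return component machines or labels. The third group learns products of automata, but observes each component's output separately [9] or assumes disjoint alphabets [10]. Here, no output is observed and labels may overlap.

For a maximum entropy expert in a known environment, with queries on chosen trajectories, we prove three results.

- **Recovery (Theorem 1).** Under two rank conditions on the data, a concurrent task can be learned in time polynomial in the total number of nodes and the inverse margin of the conditions. If the task also has a neutral region (Definition 3), the labeled machine models are recovered exactly. Sampled actions suffice, at a cost polynomial in the inverse of the smallest action probability.
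- **Prediction (Theorem 2).** With no rank conditions, an equivalent reward can be learned in polynomial time on most trajectories from any fixed distribution.
- **Separation (Proposition 2).** There are tasks that Theorem 1 recovers in polynomial time although no polynomial-size circuit reproduces the expert's policy, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Even for one machine, Theorem 1 replaces SAT by linear algebra and gives a finite-sample guarantee with unknown labels. The price is the rank conditions, which [1] does not need.

The proof first cancels the value function, which couples the machines. It then extends the negative examples of [1,2]: a rank computation reveals *which machines* distinguish two trajectories. The first step combines known facts about shaping and log-policies [11,13,21] with forward simulation [12] and value-based normalization [14]. The second uses quadratic identities of indicators, as in blind separation of binary sources [15,16]. Our rank formula handles components with unknown numbers of nodes.

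**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $B^+$ the pseudoinverse of $B$. Spaces of matrices carry the Frobenius inner product. The all-ones vector is $\mathbf 1$. Juxtaposition of sequences denotes concatenation.

## 2 Preliminaries

### 2.1 Markov decision processes and reward machines

An MDP model has a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, a kernel $\mathcal P(s'|s,a)$, a start state $s_0$, and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. We call $s\to s'$ a *move* if $\mathcal P(s'|s,a)>0$ for some $a$. A *history* is a finite path of moves starting at $s_0$.

A *labeled RM* has a finite node set $\mathcal U$, an initial node, a set $\mathrm{AP}$ of propositions, and functions
$$L:\mathcal S\to\mathrm{AP},\qquad \delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U,\qquad \delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R.$$
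It is in its initial node at the one-state history $s_0$. When the MDP enters $s$, a machine in node $u$ pays $\rho(u,s)=\delta_{\mathbf r}(u,L(s))$ and moves to $\delta(u,s)=\delta_{\mathbf u}(u,L(s))$. Omitting $\delta_{\mathbf r}$ gives a *labeled RM model*.

### 2.2 Concurrent tasks and the history policy

A *concurrent task* consists of labeled RMs indexed by $i=1,\dots,k$, all reading the same history. Let $u_i(\tau)$ be the node of machine $i$ after $\tau$. If $\tau$ ends at $s$, the expected reward of action $a$ is
$$r(\tau,a)=\sum_{s'}\mathcal P(s'|s,a)\sum_i\rho_i(u_i(\tau),s').$$
For the true task, we assume that $|\rho_i|\le1$, that $\sum_i|\mathcal U_i|\le m$, and that every state, node and proposition occurs along some history.

The expert maximizes the discounted reward plus entropy, with weight $\lambda>0$ on the entropy. Its history policy $\pi$ is given by the unique bounded solution of the soft Bellman equations [17]:
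$$
\begin{aligned}
Q(\tau,a)&=r(\tau,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V(\tau s'),\\
V(\tau)&=\lambda\log\sum_a e^{Q(\tau,a)/\lambda},\\
\lambda\log\pi(a|\tau)&=Q(\tau,a)-V(\tau).
\end{aligned}\tag{1}
$$
The associated operator is a $\gamma$-contraction in the supremum norm.

## 3 Problem Statement

### 3.1 Queries and equivalence

The learner knows the MDP model, $\lambda$ and $m$. It receives a list $\mathcal D$ of histories, such as demonstrations, containing $N$ states in total.

A *policy query* at a history $\tau$ returns $\lambda\log\pi(\cdot|\tau)$ to a requested inverse-polynomial accuracy $\eta$. This is weaker than the exact access of [1]. Suppose instead that the expert only returns sampled actions, and that all its action probabilities are at least a known $\pi_{\min}$. By the multiplicative Chernoff bound,
$$O\big((1+\lambda/\eta)^2\,\pi_{\min}^{-1}\log(2|\mathcal A|/\beta)\big)$$
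samples simulate a policy query with failure probability $\beta$. Both theorems below therefore hold for sampled actions, with additional polynomial dependence on $\lambda$ and $1/\pi_{\min}$.

**Definition 1.** Two tasks with history policies $\pi,\hat\pi$ are *$\varepsilon$-equivalent* if $\lambda|\log\pi(a|\tau)-\log\hat\pi(a|\tau)|\le\varepsilon$ for all actions and all histories, of every length.

For $\varepsilon=0$, this is the policy equivalence of [1].

### 3.2 Formal problem statement

We ask for algorithms whose cost is polynomial in $m$ rather than in $\prod_i|\mathcal U_i|$.

- **(P1)** Can one find a small concurrent task that is $\varepsilon$-equivalent to the true one?
- **(P2)** Can one recover the individual machines and their labeling functions?

## 4 Methodology

### 4.1 Removing the Value Function

For a bounded function $g(\tau,a)$, define
$$q_g(\tau,a)=\mathbb E\sum_{t\ge0}\gamma^t g(\tau_t,a_t),\qquad
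\mathsf Cg(\tau,a)=q_g(\tau,a)-\frac1{|\mathcal A|}\sum_{a'}q_g(\tau,a').$$
Here $(\tau_0,a_0)=(\tau,a)$, the history grows according to $\mathcal P$, and all later actions are uniformly random. We call $f=\mathsf Cr$ the *canonical reward*. For the true task, $|f|\le2mH$.

**Lemma 1.**

(a) $f=\mathsf C(\lambda\log\pi)$.

(b) If $\tau$ ends at $s$, then $f(\tau,a)=\sum_i f_i(s,u_i(\tau),a)$. Each $f_i$ is linear in $\rho_i$, with coefficients computable in polynomial time from $\delta_i$ and the MDP model.

(c) The expected discounted sums of $f$ and $r$ differ by a constant that does not depend on the policy. Two tasks whose canonical rewards differ everywhere by at most $\varepsilon/(2H)$ are $\varepsilon$-equivalent.

(d) Any value of the true $f$ can be estimated within $\eta$, with failure probability $\beta$, using $\mathrm{poly}(|\mathcal A|,m,H,1/\eta,\log(1/\beta))$ policy queries.

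*Proof.* (a) By (1), $\lambda\log\pi(a|\tau)=r(\tau,a)+\gamma\mathbb EV(\tau s')-V(\tau)$. The discounted sum telescopes, giving $q_{\lambda\log\pi}(\tau,a)=q_r(\tau,a)-V(\tau)$. Centering over actions removes $V(\tau)$.

(b) The operator $\mathsf C$ is linear. Its value on the reward of machine $i$ is obtained by evaluating the uniform policy on $\mathcal S\times\mathcal U_i$, which is a linear system.

(c) Let $V^0(\tau)$ be the average of $q_r(\tau,\cdot)$. Then $f=r+\gamma\mathbb EV^0(\tau s')-V^0(\tau)$, and telescoping gives the first claim. The same identity shows that $Q-V^0$ solves (1) with reward $f$ and gives the same policy. By contraction, these solutions for the two tasks differ by at most $\varepsilon/2$. Their soft maxima do too, which proves the second claim.

(d) The values of $V$ lie in an interval of length $2mH$. Hence two values of $Q(\tau,\cdot)$ differ by at most $2mH$, and $g=\lambda\log(|\mathcal A|\pi)$ satisfies $|g|\le2mH$. By (a), $f=\mathsf Cg$. Simulate rollouts of length $O(H\log(2mH/\eta))$, query $g$ along them, and apply Hoeffding's inequality. A query error of $\eta/(8H)$ changes the estimate by at most $\eta/4$. ∎

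The learner can thus measure a *sum* of functions of the individual nodes. It remains to separate the summands.

### 4.2 Learning the Labeled Machines

Fix a state $s$. Let $\mathcal U_{i,s}$ be the set of nodes that machine $i$ takes on histories ending at $s$, and put $d_i=|\mathcal U_{i,s}|-1$. Machine $i$ is *active at $s$* if $d_i\ge1$. Choose a reference node in each $\mathcal U_{i,s}$. Let $z(\tau)$ be the vector of indicators of the events $u_i(\tau)=u$, over all non-reference nodes $u$. It has one block $z_i(\tau)\in\{0,1\}^{d_i}$ for each active machine.

A *test* at $s$ is a pair $(w,a)$, where $w$ is a possibly empty continuation from $s$ and $a$ is an action. Let $\Omega_s$ list the prefixes of histories in $\mathcal D$ that end at $s$. Let $\mathcal T_s$ consist of the tests whose continuation directly follows an occurrence of $s$ in $\mathcal D$. Thus $|\Omega_s|\le N$ and $|\mathcal T_s|\le N^2|\mathcal A|$.

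The node $u_i(\tau w)$ depends only on $u_i(\tau)$ and $w$. By Lemma 1(b), there are an unknown vector $b$ and matrix $M$ such that
$$x(\tau):=\big(f(\tau w,a)\big)_{(w,a)\in\mathcal T_s}=b+Mz(\tau)\tag{2}$$
for every history ending at $s$. Let $\Phi$ be the matrix with one row for each $\tau\in\Omega_s$. That row consists of the constant $1$, the coordinates of $z(\tau)$, and all products of two coordinates from different blocks.

**Definition 2.** For $\sigma\in(0,1]$, the data are *$\sigma$-informative at $s$* if, for some choice of reference nodes,
$$\|Mv\|\ge\sigma\|v\|\quad\text{and}\quad\|\Phi y\|\ge\sigma\|y\|\qquad\text{for all }v,y.$$

The first condition says that the nodes have linearly independent effects on the tests, as in spectral learning [6]. The second says that the data exercise the machines in enough combinations. For two-node machines, it is a quantitative form of Schur independence [16]. It does not require statistical independence, and $\Phi$ has at most $m^2$ columns. The learner knows $\sigma$, but none of $z$, $M$ and $\Phi$.

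**Definition 3.** A state $s$ is *neutral* if every $\delta_i(\cdot,s)$ is the identity. The task has a *neutral region* if:

- the reverse of every move is a move;
- $s_0$ is neutral;
- every state is the endpoint of a history whose earlier states are all neutral.

An example is a grid in which every marked cell borders a connected unmarked floor containing the start. The learner is not told which other states are neutral.

**Theorem 1 (Recovery).** *Let $\varepsilon,\beta\in(0,1)$. In each case below, there is an algorithm that succeeds with probability at least $1-\beta$. Its running time and number of policy queries are polynomial in $n,|\mathcal A|,m,N,H,1/\sigma,1/\varepsilon$ and $\log(1/\beta)$.*

*(a) If $\mathcal D$ is $\sigma$-informative at every state, the algorithm returns an $\varepsilon$-equivalent concurrent task with at most $3n^2m$ nodes in total.*

*(b) If the task has a neutral region and $\mathcal D$ is $\sigma$-informative at $s_0$, the algorithm returns the labeled model of every true machine with at least two nodes. Recovery is exact up to reordering machines, renaming nodes and propositions, and merging propositions that induce identical transitions. It also returns rewards, indexed by node and entered state, that make these machines and one additional one-node machine $\varepsilon$-equivalent to the true task.*

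### 4.3 Attributing Negative Examples to Machines

Throughout this subsection, the data are $\sigma$-informative at $s$, and $\Omega=\Omega_s$. We use two consequences of the condition on $\Phi$.

**(F1)** For every $y$, there is $c\in\mathbb R^\Omega$ with $\Phi^\top c=y$ and $\|c\|\le\|y\|/\sigma$.

**(F2)** Every node in $\mathcal U_{i,s}$ occurs in $\Omega$, and so does every pair in $\mathcal U_{i,s}\times\mathcal U_{j,s}$ for $i\ne j$. Indeed, the indicator of such an event is $\Phi y$ for some $y\ne0$.

We build linear maps from the measurable vectors $x(\tau)$ alone. Let $\bar x$ be their mean over $\Omega$, and let $X$ have columns $x(\tau)-\bar x$. For $c\in\mathbb R^\Omega$, define
$$\Pi=I-X^+X-\frac{\mathbf 1\mathbf 1^\top}{|\Omega|},\qquad
Gc=\sum_{\tau\in\Omega}(\Pi c)_\tau\,x(\tau)x(\tau)^\top .$$
For a pair $e=(\tau,\tau')\in\Omega^2$, put $\Delta_e=x(\tau)-x(\tau')$ and
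$$R_ec=(I-GG^+)\big((Xc)\Delta_e^\top+\Delta_e(Xc)^\top\big).$$
For $\mathcal E\subseteq\Omega^2$, let $R_{\mathcal E}$ stack the maps $R_e$ with $e\in\mathcal E$. Finally, let $\operatorname{sep}(\mathcal E)$ be the set of machines $i$ with $u_i(\tau)\ne u_i(\tau')$ for some $(\tau,\tau')\in\mathcal E$.

**Lemma 2 (Rank formula).** *For every $\mathcal E\subseteq\Omega^2$,*
$$\operatorname{rank}R_{\mathcal E}=\sum_{i\in\operatorname{sep}(\mathcal E)}d_i.\tag{3}$$
*All nonzero singular values of $X$, $G$ and $R_{\mathcal E}$ are at least $\sigma^3$.*

*Proof.* For the singular values, it suffices to show that each vector in the range has a preimage whose norm is at most $\sigma^{-3}$ times as large.

*The map $X$.* Let $\bar z$ be the mean of $z$ over $\Omega$. Then $Xc=Mv(c)$, where $v(c)=\sum_\tau c_\tau(z(\tau)-\bar z)$. Applying (F1) to $y=(0,v,0)$ shows that
$$\text{every }v\text{ equals }v(c)\text{ for some }c\text{ with }\|c\|\le\|v\|/\sigma.\tag{4}$$
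Thus $X$ and $M$ have the same range, and this preimage satisfies $\|c\|\le\sigma^{-2}\|Xc\|$.

*The map $G$.* We have $X\mathbf 1=0$, and $M$ is injective. Therefore $\Pi$ is the orthogonal projector onto the weights satisfying $\sum c_\tau=0$ and $\sum c_\tau z(\tau)=0$. For such weights, (2) gives
$$Gc=M\Big(\sum_\tau c_\tau z(\tau)z(\tau)^\top\Big)M^\top.$$
A machine occupies only one node at a time, so $z_iz_i^\top=\operatorname{diag}(z_i)$. The diagonal blocks of the middle matrix therefore vanish.

Let $\mathcal Z$ be the space of symmetric matrices with zero diagonal blocks. Given $Y\in\mathcal Z$, apply (F1) with zero constant and linear parts, and with the entries of $Y$ as the quadratic part. This gives $c=\Pi c$ with $Gc=MYM^\top$ and
$$\|c\|\le\|Y\|_F/\sigma\le\sigma^{-3}\|Gc\|_F.$$
In particular, $\operatorname{range}G=M\mathcal ZM^\top$.

*The map $R_{\mathcal E}$.* Write $v=v(c)$ and $\zeta=z(\tau)-z(\tau')$ for $e=(\tau,\tau')$. Then $\|R_ec\|_F$ is the distance from $M(v\zeta^\top+\zeta v^\top)M^\top$ to $M\mathcal ZM^\top$. This distance is zero if $v_i=0$ whenever $\zeta_i\ne0$. In general,
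$$\|R_ec\|_F^2\ \ge\ \sigma^4\sum_i\|v_i\zeta_i^\top+\zeta_iv_i^\top\|_F^2\ \ge\ \sigma^4\sum_{i:\,\zeta_i\ne0}\|v_i\|^2.$$
The last step holds because the $i$th summand equals $2\|v_i\|^2\|\zeta_i\|^2+2\langle v_i,\zeta_i\rangle^2$, and a nonzero $\zeta_i$ has norm at least one.

Let $v'$ keep the blocks of $v$ in $\operatorname{sep}(\mathcal E)$ and set the others to zero. We have shown that $R_{\mathcal E}c$ depends only on $v'$ and has norm at least $\sigma^2\|v'\|$. By (4), every such $v'$ is attained by weights of norm at most $\|v'\|/\sigma$. This proves (3) and the last singular value bound. ∎

Since (3) is an integer, it can be computed exactly from noisy measurements.

**Lemma 3 (Decoding).** *From estimates of $f$ with inverse-polynomial accuracy, one can compute in polynomial time:*

*(a) for each active machine, the partition of $\Omega$ according to its node;*

*(b) for any given history $\tau$ ending at $s$, the part of each partition that corresponds to $u_i(\tau)$.*

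*Moreover, every additive function $g(u_1,\dots,u_k)=\sum_i g_i(u_i)$ on $\prod_i\mathcal U_{i,s}$ satisfies*
$$\max|g|\le\big(1+\sqrt{Nm}/\sigma\big)\max_{\tau\in\Omega}\big|g(u_1(\tau),\dots,u_k(\tau))\big|.\tag{5}$$

*Proof.* First suppose that the measurements are exact.

(a) Put $\omega(\mathcal E)=\operatorname{rank}R_{\mathcal E}$, and let $\mathcal E_i$ be the set of pairs on which machine $i$ has equal nodes. By (3) and (F2), $\omega(\mathcal E)<\omega(\Omega^2)$ holds exactly when $\mathcal E\subseteq\mathcal E_i$ for some active $i$.

If $\omega(\Omega^2)=0$, stop. Otherwise start with the empty set, scan all pairs, and add each pair that preserves the strict inequality. The result is a maximal set with this property, so it equals some $\mathcal E_i$. This gives the partition of machine $i$, which has $d_i+1$ parts by (F2). Now subtract $d_i$ from $\omega(\mathcal E)$ whenever $\mathcal E\not\subseteq\mathcal E_i$. The result is formula (3) for the remaining machines, so we can repeat. In total, $O(mN^2)$ ranks are computed.

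(b) Take any tuple of nodes, with indicator vector $z$, and put $x=b+Mz$. Define
$$c=\mathbf 1/|\Omega|+X^+(x-\bar x).$$
The second term is orthogonal to $\mathbf 1$. It is the least-norm preimage of $M(z-\bar z)$ under $X$, so by (4) its norm is at most $\sqrt m/\sigma$. Hence
$$\sum_\tau c_\tau=1,\qquad\sum_\tau c_\tau z(\tau)=z,\qquad\|c\|_1\le1+\sqrt{Nm}/\sigma.$$
Additive functions are affine in $z$, so the value of $g$ at this tuple is the $c$-weighted sum of its values on $\Omega$. This proves (5). Taking $g$ to be a node indicator shows that each part of a partition has total weight one or zero, according to whether it is the machine's current node. For a given history we can measure $x$ and compute $c$, which proves (b).

*Noise.* We use Wedin's bound [18]: matrices of equal rank satisfy
$$\|B^+-C^+\|\le2\|B^+\|\,\|C^+\|\,\|B-C\|.$$
Suppose that the nonzero singular values of $B$ are at least $\sigma^3$, and that $B$ is known within $\eta'\le\sigma^3/4$. Discard the singular values of the estimate below $\sigma^3/2$. By Weyl's inequality, the result has the correct rank and is within $2\eta'$ of $B$. Its pseudoinverse is therefore within $6\eta'/\sigma^6$ of $B^+$.

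Let $K=2Nm|\mathcal A|H/\sigma$. All matrices above have dimensions and norms at most $K^{O(1)}$. Each $R_{\mathcal E}$ and each $c$ is formed in a constant number of stages of sums, products and pseudoinverses, and Lemma 2 applies to every matrix inverted. An error $\eta$ in the values of $f$ thus causes errors of at most $K^{O(1)}\eta$. Taking $\eta=K^{-C}$ for a large absolute constant $C$ makes all ranks correct and all part weights accurate within $1/3$. Rounding gives (b). The same estimates allow the linear algebra to be done with finite precision. ∎

### 4.4 Proof of Theorem 1

Both algorithms have the following form.

> **Algorithm 1.**
> 1. **Splice.** Estimate $f$ on prefixes from $\mathcal D$ followed by tests from $\mathcal D$.
> 2. **Separate.** Use the rank formula to partition the prefixes by the node of each machine.
> 3. **Extend.** Decode extensions of these prefixes to obtain the transitions.
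> 4. **Fit.** Find rewards by linear programming.

They need polynomially many values of $f$. By Lemma 1(d) and a union bound, we may assume that all are estimated within an inverse-polynomial $\eta$ small enough for Lemma 3. We also require
$$2\eta\big(1+\sqrt{Nm}/\sigma\big)\le\varepsilon/(2H).\tag{6}$$

**Part (a).** Call $(s,i)$ a *piece* if machine $i$ is active at $s$. Lemma 3 finds the pieces at each state and decodes their nodes. It does not say which pieces at different states belong together.

For each move $s\to s'$ and each piece $(s',i)$, decode the histories $\tau s'$ with $\tau\in\Omega_s$. The result is $\delta_i(u_i(\tau),s')$. By (F2), there are two cases.

- The result is constant on $\Omega_s$. Then it is constant on all histories ending at $s$, and we record this constant.
- The result is nonconstant. Then it is a function of the piece $(s,i)$, and of no other piece at $s$. We record this function and link the two pieces.

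Links only join pieces of the same true machine. A connected component of the links therefore has at most one piece at each state.

For each component, build an RM whose labels are the states. Its nodes are the pairs $(s,u)$, where $u$ is a node of its piece at $s$, or $u=\bot$ if it has no piece there. On a move to $s'$, it applies the recorded constant or function, or goes to $(s',\bot)$ if it has no piece at $s'$. Transitions that are not moves are arbitrary. Decoding the history $s_0$ gives its initial node. Add one machine that only remembers the current state. There are at most $nm/2$ pieces, so the total number of nodes is at most $nm+n^2m/2+n\le3n^2m$.

By induction along a history, these machines track the nodes of all machines active at the current state. They can therefore express the true reward. Assign $\rho_i(u,s')$ to the node $(s,u)$ of the component containing $(s,i)$. Assign the summed rewards of the machines inactive at $s$ to the additional machine, and set all other rewards to zero.

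Now solve for rewards in $[-m,m]$ whose canonical reward $\hat f$ is within $\eta$ of the estimate of $f(\tau,a)$, for all $s$, all $\tau\in\Omega_s$ and all $a$. By Lemma 1(b), this is a linear program of polynomial size. The assignment just described shows that it is feasible.

For fixed $s$ and $a$, the error $\hat f-f$ is additive in the true nodes and is at most $2\eta$ in absolute value on $\Omega_s$. By (5) and (6), it is at most $\varepsilon/(2H)$ on every history. Lemma 1(c) gives $\varepsilon$-equivalence.

**Part (b).** From any state, one can return to $s_0$ entering only neutral states. Hence $\mathcal U_{i,s_0}=\mathcal U_i$, and Lemma 3 at $s_0$ finds all machines with at least two nodes, together with all their nodes. Decoding the history $s_0$ gives the initial nodes.

Grow a tree of states known to be neutral, starting from $s_0$. For an unprocessed state $s$ adjacent to the tree, let $p_s$ be the continuation that follows the tree from $s_0$ and then enters $s$. Extend $p_s$ to a loop by retracing the path. Every state entered along this loop, except possibly $s$, is neutral. The loop therefore acts on machine $i$ exactly as $\delta_i(\cdot,s)$.

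Append the loop to every history in $\Omega_{s_0}$ and decode. By (F2), this reveals all the maps $\delta_i(\cdot,s)$. If all are identities, add $s$ to the tree. Definition 3 ensures that every state is eventually processed. Finally, give two states the same label for machine $i$ when they induce the same map on $\mathcal U_i$. This recovers the labeled models as claimed.

Add a one-node machine to absorb the rewards of all true one-node machines. Fit rewards as in part (a), now on the histories $\tau p_s$ with $\tau\in\Omega_{s_0}$, taking $p_{s_0}$ empty. Fix $s$ and $a$. The error $\hat f-f$ at $s$ has the form $\sum_i g_i(\delta_i(v_i,s))$, where $v_i$ is the node held before entering $s$. This form also covers the initial history, because $s_0$ is neutral. The expression is additive in $(v_1,\dots,v_k)$, and at $v_i=u_i(\tau)$ it equals the error on $\tau p_s$. Equations (5) and (6) and Lemma 1(c) finish the proof. ∎

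### 4.5 Prediction Without the Rank Conditions

The rank conditions serve to identify the machines. They are not needed to predict the canonical reward, which by Lemma 1(c) ranks policies exactly as the true reward does.

**Theorem 2 (Prediction).** *Consider any concurrent task as in Section 2.2, any distribution $\nu$ on histories with at most $T\ge1$ moves, and $\varepsilon,\beta\in(0,1)$. From*
$$J=O\Big(\frac{nm}{\beta}\log\frac{2nm|\mathcal A|HT}{\varepsilon\beta}\Big)$$
*samples of $\nu$, one can construct a predictor $\hat f$ that makes no further queries. The number of policy queries and the construction and evaluation times are polynomial in $n,|\mathcal A|,m,H,T,1/\varepsilon,1/\beta$. With probability at least $1-\beta$ over the training and a fresh $\tau\sim\nu$, we have $|\hat f-f|\le\varepsilon$ for all prefixes of $\tau$ and all actions.*

The predictor adapts the linear programming method of [8] to the canonical reward.

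*Proof.* Divide $f$ and $\varepsilon$ by $2mH$, so that $|f|\le1$. Let $\mathcal D$ be the sample. Put $B=J(T+1)^2|\mathcal A|$, which bounds every $|\Omega_s|$ and $|\mathcal T_s|$, and put $\eta=\varepsilon/(9TB^2)$.

For a history $h$ ending at $s$, define its *row* by $\xi(h)[w,a]=f(hw,a)$, over all tests at $s$. By Lemma 1(b), these rows span a space $\mathcal X_s$ of dimension at most $m$. Give it the supremum norm. Rows lie in its unit ball, and tests lie in the unit ball of its dual.

*The predictor.* Given $\tau=s_0\cdots s_t$, seek weights $\alpha_j\in[-1,1]^{\Omega_{s_j}}$, with $\alpha_0$ the unit vector at the history $s_0$. For $1\le j\le t$, write
$$v_j=\sum_h\alpha_{j-1}(h)\,\xi(hs_j)-\sum_h\alpha_j(h)\,\xi(h).$$
Require the estimate of $v_j[w,a]$ to have absolute value at most $4B\eta$ for every $(w,a)\in\mathcal T_{s_j}$. Output the estimate of $\sum_h\alpha_t(h)f(h,a)$, or zero if this linear program is infeasible. Only polynomially many values of $f$ can appear in these programs. We estimate all of them within $\eta$ in advance, with total failure probability $\beta/2$.

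*Accuracy.* Call a row or test *covered* if it is within $\eta$ of a combination, with coefficients in $[-1,1]$, of the rows or tests from $\mathcal D$ at the same state. Suppose that all rows and tests cut from $\tau$ are covered.

Appending a state does not increase distances between combinations of rows. The covering weights therefore give $\|v_j\|_\infty\le2\eta$, so the program is feasible. Any solution has $\|v_j\|_\infty\le2B$, and $|v_j|\le6B\eta$ on $\mathcal T_{s_j}$. On a covered test, it follows that $|v_j|\le6B^2\eta+2B\eta$. The identity
$$f(\tau,a)-\sum_h\alpha_t(h)f(h,a)=\sum_{j=1}^t v_j[s_{j+1}\cdots s_t,a]$$
bounds the prediction error by $8TB^2\eta+B\eta\le\varepsilon$. The same argument applies to each prefix of $\tau$.

*Coverage.* In a sequence of $J+1$ samples, call a sample *novel* if one of its rows or tests is not covered by the earlier samples. Choose one witness from each novel sample. The witnesses lie in $2n$ normed spaces of dimension at most $m$.

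Suppose that one space contains $p$ witnesses. Their $2^p$ subset sums are more than $\eta$ apart, as one sees from the last witness on which two subsets differ. These sums lie in a ball of radius $p$, so comparing volumes gives $2^p\le(1+2p/\eta)^m$. There are thus at most $2nm\log_2(1+2(J+1)/\eta)$ novel samples.

The probability of being novel does not increase with the index. For the last sample, it is therefore at most this bound divided by $J+1$, which is at most $\beta/2$ for the stated $J$. ∎

## 5 Examples

### 5.1 Informative data

Neither condition in Definition 2 identifies the machines on its own. Without the condition on $M$, the product of the machines is an equally valid explanation with $k=1$. Without the condition on $\Phi$, three machines tracking parities $p$, $q$ and $p\oplus q$ can be replaced by one machine tracking $(p,q)$. Their vectors $z$ are related by an invertible linear map, so the rank of $M$ cannot distinguish them.

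The next result is the counterpart of the sufficient depth in [1].

**Proposition 1.** *Fix a state $s$.*

*(a) Suppose that $\Phi$ and $M$ are injective when all histories and tests are used. Then they remain injective on some $m^2$ or fewer histories with fewer than $nm^2$ moves, and some $m$ or fewer tests with fewer than $nm$ moves.*

*(b) Consider a distribution on histories ending at $s$. Suppose that, conditionally on the other machines' nodes, each machine $i$ takes each node of $\mathcal U_{i,s}$ with probability at least $\theta$. Then $\mathrm{poly}(m,1/\theta,\log(1/\beta))$ independent samples satisfy the condition on $\Phi$ with $\sigma=1$, with probability at least $1-\beta$.*

*Proof.* (a) Let $\chi(\tau)$ list the indicators of all nodes, and let $e(\tau)$ be the unit vector of the last state. Appending a state acts linearly on $e(\tau)\otimes\chi(\tau)\otimes\chi(\tau)$, if we send illegal extensions to zero. The spans of these vectors at successive depths therefore grow strictly until they stabilize, which happens before depth $nm^2$. The rows of $\Phi$ are linear images of the vectors belonging to $s$.

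Similarly, a test is a linear functional of $e(\tau)\otimes\chi(\tau)$, and prepending a move acts linearly on these functionals. Their span stabilizes before depth $nm$. Select a row basis of each matrix.

(b) Let $g$ be a combination of the column functions of $\Phi$, with $\mathbb Eg^2\le1$. Fix the nodes of all but two machines. Each quadratic coefficient for those two machines is a signed sum of four values of $g$, each of conditional probability at least $\theta^2$. Its absolute value is therefore at most $2/\theta$.

Subtracting the quadratic terms leaves a function with $L^2$ norm at most $1+m^2/\theta$. The same argument with two values bounds the linear coefficients. Subtracting the linear terms then bounds the constant. Hence the second-moment matrix of a row has least eigenvalue at least $1/\mathrm{poly}(m,1/\theta)$. Applying Hoeffding's inequality to its entries gives $\Phi^\top\Phi\succeq I$ after polynomially many samples. ∎

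### 5.2 A task that is easy to infer and hard to imitate

Fix $\ell\ge2$ and put $k=\binom\ell2$. The environment is a star with center $s_0$. Its leaves are a *call* $c_e$ for each pair $e\subseteq\{1,\dots,\ell\}$, a *station* for each $j\in\{1,\dots,\ell\}$, and one blank leaf. An action at the center chooses a leaf, and every action at a leaf returns to the center.

Machine $e$ has nodes *off* and *on*, and starts off. Entering $c_e$ turns it on, and entering either station $j\in e$ turns it off. It pays $-1$ for each move that begins while it is on, and zero otherwise. Take $H=16\ell^6$ and $\lambda=1/(4H|\mathcal A|)$. Let $\mathcal D$ contain all histories with four moves, a choice that uses no knowledge of the labels.

**Proposition 2.** *For this family, Theorem 1(b) recovers all machines and labels from policy queries in time polynomial in $\ell$. Every single policy-equivalent RM has at least $2^k$ nodes. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size circuits approximate $\lambda\log\pi$ within $1/2$ on all histories with at most $2k$ moves.*

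A related gap between scoring sequences and predicting their next symbol appears in [20].

*Proof. Recovery.* The center forms a neutral region. Use *off* as the reference node. The rows of $\Phi$ with at most two machines on include a square matrix whose inverse, by inclusion–exclusion, has entries in $\{0,\pm1\}$. Thus $\|\Phi y\|\ge\|y\|/(k+1)^2$.

Let $\Theta$ be the extra expected discounted cost, under the uniform policy, of having a machine on rather than off at a leaf. Coupling the two runs shows that $\Theta\ge1$. At the center,
$$f(\tau,c_e)-f(\tau,\mathrm{blank})=-\gamma\Theta\,\big(1-z_e(\tau)\big).\tag{7}$$
Taking these $k$ differences is a linear map of norm $\sqrt{k+1}$, so $\|Mv\|\ge\gamma\|v\|/\sqrt{k+1}$. The data are therefore informative with $\sigma=1/(2(k+1)^2)$.

*Nodes.* All $2^k$ vectors $z$ occur at the center, and by (7) they give distinct vectors $f(\tau,\cdot)$. By Lemma 1(a,b), a single policy-equivalent machine needs a different node for each.

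*Circuits.* Regard the machines that are on as the edge set $F$ of a graph on $\ell$ vertices. Every $F$ is produced by a history with at most $2k$ moves. Let $\operatorname{ms}(F)$ be the minimum of $\sum_{t\ge0}|F_t|$ over orders of deleting vertices, where $F_t$ is the edge set left after $t$ deletions. Computing it is the min sum vertex cover problem, which is NP-hard [19].

Let $F\ne\emptyset$, and let $F_a$ be the edge set after action $a$ at the center. Calls and blank visits never help to clear edges, and each round takes two moves. The least undiscounted cost starting with $a$ is thus
$$C(a)=|F|+2\operatorname{ms}(F_a)\le2\ell^3.$$
Every move costs at least one until the edge set becomes empty. Any run starting with $a$ therefore pays its first $C(a)$ units within $2\ell^3$ moves. Discounting lowers the optimal cost by at most $4\ell^6/H=1/4$, and entropy adds at most $\lambda H\log|\mathcal A|\le1/4$ to the value. Hence
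$$-C(a)\le Q(\tau,a)\le-C(a)+\tfrac12.$$

Distinct values of $C$ differ by at least two. So an action maximizing a $1/2$-approximation of $\lambda\log\pi(\cdot|\tau)$ minimizes $C$, and it deletes the first vertex of an optimal order. Repeating on the remaining graph solves min sum vertex cover with polynomial-size circuits. ∎

## 6 Discussion and conclusion

The memory needed to execute a task and the effort needed to infer it can differ exponentially. Planning couples concurrent machines through the value function, but that function cancels from discounted sums of log-probabilities. Under the rank conditions, what remains determines which machines separate any two trajectories in the data that end at the same state. This yields an explicit, approximately equivalent task. With a neutral region, it also yields the true machines and labels.

The guarantees have limits. Theorem 1 assumes informative data and neither finds nor certifies them, and Proposition 1(a) gives no lower bound on the margin. Part (a) of the theorem does not minimize the number of nodes. The predictor in Theorem 2 is not a reward machine, and its guarantee concerns the sampling distribution. Both algorithms need a known model, a maximum entropy expert and queries on spliced trajectories. We have not optimized their polynomial bounds or tested them experimentally.

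Additivity of rewards is essential to Lemma 1(b). Tasks that pay only when all their jobs are complete fall outside it, and recovering their factors is a natural next problem.
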